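# PLANES CAN BE EXPONENTIALLY SLOWER THAN LINES FOR GENERATING UNIFORM POINTS OVER A DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform points over an open set of finite volume can be generated by repeated resampling on uniformly oriented sections. We study how much can be lost by increasing the dimension of the sections. The dimension of the space is fixed, and convergence is measured in total variation from the worst starting point. Adding one dimension can cause an exponential slowdown, and we determine the exact exponent. In $\mathbb R^3$, among domains on which lines need at most $T$ iterations, the largest number needed by planes is $(e/2)^{T+O(\sqrt T)}$. The examples are bounded, connected and non-convex, and are built from a Nikodym set. When two or more dimensions are added, the loss is still unbounded but is at most polynomial.

Keywords: hit-and-run, Markov chain, mixing time, Nikodym set, random sections.

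## INTRODUCTION

The purpose of this work is to find out to what extent larger sections give a better stereological simulation. Lantuéjoul (1996), following Turčin (1971), generates uniform points over a domain of arbitrary shape by resampling the current point on a uniformly oriented line. The same chain is known as hit-and-run (Smith, 1984). He proves a geometric bound, uniform in the starting point, for bounded domains. He then proposes to use sections of dimension $i$, and asserts that mixing improves as $i$ grows.

In the mean square sense the assertion is correct, by the grouping argument of Liu et al. (1994). It also agrees with the entropy bounds of Ascolani et al. (2024) for smooth, strongly log-concave densities. We show that it fails in the sense in which Lantuéjoul's own bound is stated, namely uniformly over starting points and Borel sets.

The results are stated first. Two tools are then prepared, a Nikodym set and a method for turning a list of thin sets into a domain. The lower and upper bounds follow. A comparison with earlier work ends the paper.

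## THE ALGORITHM AND THE RESULTS

Fix $d\ge3$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. Balls $B(x,u)$ are closed, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

A *domain* is a nonempty open set $D\subset\mathbb R^d$ of finite volume, and $p$ is the uniform distribution over it. For $1\le k<d$, one iteration of the *$k$-chain* from $x\in D$ is as follows:

i) draw a uniform $k$-dimensional linear subspace $V$, and put $L^k_x=x+V$;

ii) move to a uniform point of $D\cap L^k_x$.

Let $P_k$ be the transition kernel, and define the mixing time

$$t_k(D)=\min\{n:\ |P_k^n(x,A)-p(A)|\le 1/4\ \text{ for all }x\in D\text{ and all Borel }A\}.$$

For $1\le i<j\le d-1$, put

$$\Phi_{ij}(T)=\sup\{t_j(D):\ t_i(D)\le T\},\qquad a=d-i,\qquad b=d-j .$$

If larger sections always mixed faster, we would have $\Phi_{ij}(T)\le T$.

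Let $\sigma$ be the distance from a fixed unit vector to $L^i_0$. Its square has the beta distribution with parameters $a/2$ and $i/2$. With $\psi$ the digamma function, set

$$\kappa=-E\log\sigma=\tfrac12\big[\psi(d/2)-\psi(a/2)\big].$$

**Theorem 1.** *If $j=i+1$, then for all integers $T\ge C$,*

$$\exp(b\kappa T-C\sqrt T)\le\Phi_{ij}(T)\le\exp(b\kappa T+C\sqrt T).$$

*The lower bound is achieved by bounded connected domains.*

For lines and planes in $\mathbb R^3$, we have $b=1$ and $\kappa=1-\log2$, which gives the base $e/2$.

**Theorem 2.** *If $j\ge i+2$, then for all integers $T\ge C$,*

$$\frac{T^{1+b/a}}{C\log T}\le\Phi_{ij}(T)\le C\,T^{\,b+3}.$$

A few elementary facts will be used throughout. Polar coordinates give, for $g\ge0$,

$$E\int_{L^k_x}g=\gamma_k\int g(y)\,|x-y|^{k-d}\,dy,\qquad \gamma_k=\frac{k\omega_k}{d\omega_d}. \tag{1}$$

In particular, the section of a set $S$ has mean $k$-volume at most $C|S|^{k/d}$.

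Write $v_k(x,S)$ for the probability that $L^k_x$ meets $S$. It increases with $k$. As a function of $x$, it is lower semicontinuous if $S$ is open and upper semicontinuous if $S$ is compact. For $u\le|x-z|$,

$$C^{-1}(u/|x-z|)^{d-k}\le v_k(x,B(z,u))\le C(u/|x-z|)^{d-k}. \tag{2}$$

Finally, since $b+1\le d-i$,

$$v_i(x,S)=0\quad\text{if $S$ lies in finitely many $b$-flats and }x\notin S. \tag{3}$$

## A NIKODYM SET

In this section $j=i+1\ge2$. The first lemma is a form of the constructions of Nikodym (1927), Davies (1952) and Falconer (1986). We prove the form needed here, using Baire category as in Körner (2003) and Chang et al. (2018).

**Lemma 1.** *The real projective space $\mathbb P^j$ contains a null set $\mathcal N$ with the following property. For every point $\xi$, the hyperplanes $Y\ni\xi$ such that $Y\setminus\{\xi\}\subset\mathcal N$ are dense among the hyperplanes through $\xi$.*

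*Proof.* We begin in the plane. Let $Q$ be a compact set, $J$ a compact interval lying strictly to one side of the abscissas of $Q$, and $\delta>0$. We claim that $Q$ can be covered by a compact family of lines, with slopes in $[-\delta,\delta]$, whose union has arbitrarily small area over $J$.

Say that $J$ lies to the right, and divide it at $\tau_0<\dots<\tau_n$ into intervals of length $\ell$. A *fan* is the family of lines through an apex whose slopes fill a closed interval. Cover $Q$ by finitely many fans with slope interval $[-\delta,\delta]$ and apex at abscissa $\tau_0$. The total length $\Lambda$ of the slope intervals does not depend on $\ell$. When all apexes have abscissa $\tau_m$, the area over $[\tau_m,\tau_{m+1}]$ is less than $\Lambda\ell^2$.

Now split each fan into thin fans, and slide each apex along one of its lines to abscissa $\tau_{m+1}$, keeping the slopes. To the left of $\tau_m$, each new fan covers the thin fan it replaces, so $Q$ remains covered. If the fans are thin enough, each line moves so little that the strict area bounds already obtained persist. At the end, the area over $J$ is less than $\Lambda\ell|J|$. This proves the claim.

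Next write $z=(z',z_j)\in\mathbb R^j$, and let $Y(\xi,u)$ be the hyperplane $z_j-\xi_j=u\cdot(z'-\xi')$. Take rational $u$ and $\delta$, and closed rational boxes $Q,Q'$ whose projections on some axis $k<j$ are disjoint. Apply the claim in the coordinates $(z_k,\,z_j-u\cdot z')$. It covers $Q$ by hyperplanes with slopes within $\delta$ of $u$, whose union meets $Q'$ in a set of arbitrarily small volume. There are countably many choices of these data. For each $n$, the resulting sets can therefore be chosen to lie in one open set $O_n$ of volume less than $1/n$.

Fix $\xi$, and a closed rational box $Q'$ whose $k$-th projection omits $\xi_k$ for some $k<j$. The slopes $u$ with $Y(\xi,u)\cap Q'\subset O_n$ form a dense open set. Every point of $Y(\xi,u)\setminus\{\xi\}$ lies in such a box. By Baire's theorem, $Y(\xi,u)\setminus\{\xi\}\subset\bigcap_nO_n$ for a dense set of slopes. It remains to add the hyperplane at infinity to this null set, and to take the union over the standard charts of $\mathbb P^j$. ∎

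By duality, we obtain a set that is almost invisible from the origin but highly visible from its own points. A *cone* means a subset of $\mathbb R^d\setminus\{0\}$ invariant under nonzero scalars.

**Lemma 2.** *There are cones $W_0\subset W$ such that:*

*i) almost surely, $L^j_0$ meets $W$;*

*ii) for every $y\in W$, almost surely $W_0\cap L^i_y$ is dense in $L^i_y$;*

*iii) for every $\eta>0$, some open cone $\Omega\supset W_0$ satisfies $v_j(0,\Omega)<\eta$.*

*Proof.* Let $\pi:\mathbb R^d\to\mathbb R^{j+1}$ be a coordinate projection. If $\pi y\ne0$, let $Y(y)\subset\mathbb P^j$ be the hyperplane of directions orthogonal to $\pi y$. Among such $y$, define

$$W=\{y:\ Y(y)\setminus\mathcal N\text{ has at most one point}\},\qquad W_0=\{y:\ Y(y)\subset\mathcal N\}.$$

Let $H$ be a $j$-dimensional subspace on which $\pi$ is injective, and let $\xi(H)$ be the direction normal to $\pi H$. As $y$ runs over $H\setminus\{0\}$, $Y(y)$ runs over the hyperplanes through $\xi(H)$. By Lemma 1, $W\cap H$ is dense in $H$, which gives i). If $\xi(H)\in\mathcal N$, then $W_0\cap H$ is dense in $H$ too.

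For $y\in W$, let $H$ be the linear span of $L^i_y$. Then $\xi(H)$ is almost surely defined and is uniform on $Y(y)$. Since $Y(y)$ has positive dimension, $\xi(H)\in\mathcal N$ almost surely. The cone $W_0$ is then dense in $H$, and hence in its affine hyperplane $L^i_y$. This gives ii).

For iii), take an open $O\supset\mathcal N$ of uniform probability less than $\eta$, and put $\Omega=\{y:Y(y)\subset O\}$. If $H$ meets $\Omega$, then $\xi(H)\in O$. ∎

## LAYERED DOMAINS

Consider an ordered list of compact sets $S_0,\dots,S_M$, called *layers*. The first is a ball and the others have zero volume. Let $\tilde S_l$ be the open $w_l$-neighbourhood of $S_l$, and let $D=\bigcup_l\tilde S_l$. A tilde on a union of layers denotes the union of their neighbourhoods. When the widths decrease fast enough, the chain gives priority to the earliest layer it sees.

**Lemma 3.** *Given $\varepsilon,w>0$, widths smaller than $w$ can be chosen so that $p(\tilde S_0)>1-\varepsilon$ and the following holds for $k=i,j$. Let $y\in S_m$ and $|x-y|<w_m$, and let $V$ be the subspace drawn by the $k$-chain at $x$. Except with probability $\varepsilon$, the next point lies in $\tilde S_0\cup\dots\cup\tilde S_l$, where $S_l$ is the first layer met by $y+V$.*

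*Proof.* Impose $w_{l+1}\le w_l/2$. If $l<m$, then $x+V$ passes within $w_l/2$ of $S_l$, so the section contains a $k$-ball of radius $w_l/2$. For $l=m$, use the open ball of radius $w_m$ about $y$, which contains $x$. Except with probability $\varepsilon/2$, its section has radius at least $\alpha w_m$, where $0<\alpha\le1/2$ depends only on $\varepsilon$ and $d$.

Let $Z_l$ be the $w_{l+1}$-neighbourhood of $S_{l+1}\cup\dots\cup S_M$. By (1), the probability of failure is at most

$$\varepsilon/2+C\sum_{l<M}|Z_l|^{k/d}(\alpha w_l)^{-k}.$$

As $|Z_l|\to0$ when $w_{l+1}\to0$, a successive choice of the widths gives both conclusions. ∎

Two remarks complete this lemma. First, suppose that $v_k(y,S)<\beta$ for all $y\in S'$, where $S$ and $S'$ are compact. By compactness and Fatou's lemma, this remains true when both sets are replaced by their $w$-neighbourhoods, provided $w$ is small enough. We say that such a bound *survives thickening*.

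Second, (1) shows that the $i$-chain of a ball dominates $C^{-1}$ times the uniform distribution in one step. It is therefore within $1/20$ of uniformity after $n_1=n_1(d)$ steps, as in Lantuéjoul (1996). From a point of $\tilde S_0$, a step in $D$ can be coupled with a step in the ball $\tilde S_0$, except with probability $\varepsilon$. Hence

$$|P_i^n(x,A)-p(A)|\le 1/20+(n+1)\varepsilon,\qquad x\in\tilde S_0,\ n\ge n_1. \tag{4}$$

## PROOF OF THE LOWER BOUNDS

**The case $j=i+1$.** Almost all the volume will lie in a small ball at distance 1 from the origin. Near the origin we place a long ladder, which the $j$-chain climbs one rung at a time. Each rung has its own shortcut to the ball. The $i$-chain does not see the next rung, and takes the shortcut. Lemma 2 serves to hide the shortcuts of the higher rungs from the $j$-chain.

*Parameters.* Fix a unit vector $c$ and write $\rho(y)=|y-c|$. With $C_0$ a large constant, put

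$$r=e^{-\kappa T+C_0\sqrt T},\qquad S_0=B(c,r),\qquad N=\Big\lfloor\frac1{4v_j(0,S_0)}\Big\rfloor,\qquad \varepsilon=\frac1{100(N+T)}.$$

For $T$ large, $r$ is small, and $N\ge r^{-b}/C$ by (2). Choose $0<h<r/(100T)$ such that $P\{\sigma>1-10h/r\}<\varepsilon$. Then

$$P\{\operatorname{dist}(c,L^i_y)\le\rho(y)-10h\}>1-\varepsilon\qquad\text{if }\rho(y)\ge r. \tag{5}$$

Let $f(L)$ be the point of a flat $L$ nearest to $c$. We choose $\eta<\varepsilon$ in Lemma 2 so small that

$$E\,v_i\big(f(L^i_y),\Omega\big)<\varepsilon^2\qquad\text{if }r\le\rho(y)\le2. \tag{6}$$

To see that this is possible, let $dL$ be the invariant measure on $i$-flats, with $V$ uniform and Lebesgue measure on $V^\perp$. The point $f(L^i_y)$ has a density on the sphere with diameter $[y,c]$. A uniform $i$-flat through this point therefore has a density with respect to $dL$. As $y$ varies, these laws are images of a single law under a compact family of similarities, so they are uniformly absolutely continuous. They are carried by the flats that meet $B(0,3)$. By rotation invariance, those among them whose linear span meets $\Omega$ have $dL$-measure at most $C\eta$. This gives (6).

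*The shortcuts.* A *screen* is a finite union of spheres, possibly empty. A screen $F$ *catches* an $i$-flat $L$ if $L$ meets $S_0$, or meets $F$ at a point $z$ with $\rho(z)<\operatorname{dist}(c,L)+h$. It *serves* a point $y$ if it catches $L^i_y$ with probability greater than $1-3\varepsilon$. Both properties persist when $F$ is enlarged.

**Lemma 4.** *Let $K\subset\Omega$ be compact, and consider the open set*

$$G=\{z:\ r<\rho(z)<1-5h,\ \ v_i(z,K)<\varepsilon\}.$$

*For every $y$ with $r\le\rho(y)<1+h$, there are an open neighbourhood $U$ of $y$ and a screen $F\subset G$ that serves every point of $U\cup F$. If $y\in W$, one can take $F\subset G\cap\Omega$.*

*Proof.* Let $y\in W$. We use strong induction on $\lfloor\rho(y)/h\rfloor$. By (5), (6), Markov's inequality and Lemma 2, the flat $L=L^i_y$ has all the following properties with probability greater than $1-2\varepsilon$:

$$r\ne\operatorname{dist}(c,L)\le\rho(y)-10h,\qquad v_i(f(L),K)<\varepsilon,\qquad W_0\cap L\text{ is dense in }L.$$

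If such a flat meets the interior of $S_0$, the empty screen catches all flats near it. This is the only possibility when $\rho(y)<r+10h$, which starts the induction.

Otherwise, $L$ contains a point $z\in W_0\cap G$ near $f(L)$, with $\rho(z)<\operatorname{dist}(c,L)+h$. The induction hypothesis provides $U_z$ and $F_z$. Add to $F_z$ a sufficiently small sphere centred at $z$ and lying in $U_z\cap G\cap\Omega$. The resulting screen serves its own points and catches all flats near $L$.

Take a compact set of these flats $L$ with probability greater than $1-3\varepsilon$. Finitely many of the screens together catch a neighbourhood of this set. Their union serves its own points and all points near $y$.

For arbitrary $y$, repeat the induction with $z=f(L)$, dropping the requirements that $z\in W_0$ and $F\subset\Omega$. ∎

*The ladder.* For $m=1,\dots,N$, we construct a screen $F_m\subset\Omega$, an open set $U_m$ and a *rung* $A_m\subset U_m$. We shall have $0\notin\overline U_m$ and $v_j(0,U_m)>1-\varepsilon$. Each rung will be a finite union of closed $b$-dimensional discs, each lying in a $b$-dimensional linear subspace. Consequently $v_j(0,A_m)=0$.

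Step $m$ chooses $F_m$, $U_m$ and $A_{m-1}$. For $m=1$, conditions involving $U_0$ or $A_0$ are omitted. Put

$$K_m=F_1\cup\dots\cup F_{m-1},\qquad E_m=S_0\cup K_m\cup A_1\cup\dots\cup A_{m-2}.$$

By semicontinuity, there is $0<r_m<h/2$ such that $B(0,r_m)$ avoids $U_1,\dots,U_{m-1}$ and, for $|y|\le r_m$,

$$v_j(y,K_m)<\varepsilon,\qquad v_j(y,E_m)<\frac1{4N}+\varepsilon,\qquad v_j(y,U_{m-1})>1-\varepsilon. \tag{7}$$

Apply Lemma 4, with $K=K_m$, to all points of $W$ of norm $r_m/2$. Shrink the neighbourhoods so that they lie in $\{r_m/3<|y|<r_m\}$. By Lemma 2 i), finitely many of them have a union $U_m$ with $v_j(0,U_m)>1-\varepsilon$. Let $F_m$ be the union of their screens.

To choose $A_{m-1}$, consider a $j$-flat $z+V$ with $z\in U_{m-1}$ that avoids the origin. Since $z\notin V$, the point $z$ lies in a linear complement of $V$. A small disc about $z$ in this complement lies in $U_{m-1}$ and meets all nearby $j$-flats. For $y\in\overline U_m$, the flat $L^j_y$ almost surely avoids the origin. By (7), finitely many such discs are therefore met with probability greater than $1-\varepsilon$ from all points near $y$. Compactness gives a rung such that

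$$v_j(y,A_{m-1})>1-\varepsilon,\qquad y\in\overline U_m. \tag{8}$$

The last rung $A_N$ is any disc of the stated kind in $U_N$.

To make the domain connected, apply the first part of Lemma 4 with $K=K_{N+1}$. By compactness, it yields a screen $F_{N+1}$ that serves itself and all of $B(c,1+h/2)$. Then let $Z$ be a finite union of segments joining $c$ to every sphere and disc used so far. It lies in $B(c,1+h/2)$.

*The domain.* Order the layers as

$$S_0,\ F_1,\ A_1,\ F_2,\ A_2,\ \dots,\ F_N,\ A_N,\ F_{N+1},\ Z.$$

Here each $F_m$ stands for the list of its nonempty slices $F_m\cap\{lh\le\rho\le(l+1)h\}$, in increasing order of the integer $l$. Call $F_m\cup A_m$ *stage $m$*, with $A_{N+1}=\emptyset$.

The rungs are disjoint from each other and from the screens. By (3), (7) and the definition of $G$,

$$v_i(y,\text{ union of the stages before }m)<\varepsilon\qquad\text{for $y$ in stage }m. \tag{9}$$

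Choose $w<h$ so that (9), and the second bound of (7) for $y\in A_m$, survive thickening. Let $D$ be given by Lemma 3. It is bounded and connected.

*The $j$-chain is slow.* The layers before $A_{m-1}$ make up $E_m$. By (7), (8) and Lemma 3, the $j$-chain moves from any point of $\tilde A_m$ into $\tilde A_{m-1}$, except with probability $1/(4N)+3\varepsilon$. Started in $A_N$, it lies in $\tilde A_1$ after $N-1$ steps with probability at least $1/2$. But $p(\tilde A_1)<\varepsilon$, so

$$t_j(D)\ge N\ge\exp(b\kappa T-C\sqrt T).$$

*The $i$-chain is fast.* Let $x$ lie in the thickened stage $m$, and let $y$ be a corresponding point of a layer of that stage, as in Lemma 3. Except with probability $6\varepsilon$, the following all hold:

- $F_m$ catches $y+V$;
- the event in (5) occurs for $y+V$;
- $x+V$ misses the earlier thickened stages;
- the conclusion of Lemma 3 holds.

If $y+V$ meets $S_0$, the next point $x'$ lies in $\tilde S_0$. Otherwise $y+V$ meets $F_m$ at a point $z$ with $\rho(z)<\operatorname{dist}(c,y+V)+h$. Then $x'$ lies in $\tilde S_0$, or in a thickened slice of $F_m$ no later than that of $z$. In the second case it is still in the thickened stage $m$, and

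$$\rho(x')\le\rho(z)+2h\le\operatorname{dist}(c,x+V)+4h.$$

Thus, until the chain enters $\tilde S_0$ or an exception occurs,

$$\rho(X_n)\le2\sigma_1\cdots\sigma_n+4nh,$$

where the $\sigma_n$ are independent copies of $\sigma$. Take $n=T-n_1-1$. If $C_0$ is large, Chebyshev's inequality gives $\sigma_1\cdots\sigma_n\le r/4$ with probability at least $19/20$. The right side is then less than $r$.

From a point of $\tilde Z$, one extra step leads to $\tilde S_0$ or to a thickened stage, except with probability $4\varepsilon$. From every start, the chain has therefore entered $\tilde S_0$ by time $T-n_1$, except with probability $1/20+6T\varepsilon$. By (4), its distance to $p$ at time $T$ is at most $1/10+8T\varepsilon<1/4$. Hence $t_i(D)\le T$, and the lower bound of Theorem 1 is proved.

**The case $j\ge i+2$.** Let $g$ be a positive integer power of $4d$, and let $N\ge1$ be an integer. Take $S_0=B(0,g^{-N})$. The next layers are the concentric spheres whose radii are the powers of $4d$ in $(g^{-N},1]$, in increasing order.

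For $0\le m<N$, let the *frame* $\Gamma_m$ be the union of the $b$-dimensional faces of the cube $[-2g^{-m},2g^{-m}]^d$. Insert it in the list just after the sphere or ball of radius $g^{-m-1}$. All these layers are disjoint. Apply Lemma 3 with $\varepsilon$ and $w$ so small that exceptional steps have total probability below $1/100$ over the times considered below.

By (3), a move of the $i$-chain into a new frame can be counted as exceptional. By (2), this chain leaves a frame with probability at least $g^{-a}/C$ per step. From a sphere it does not move to a later layer, and it moves to an earlier one with probability at least $1/C$. Markov's inequality and (4) give

$$t_i(D)\le C(g^a+N\log g).$$

Start the $j$-chain in $\Gamma_0$. Say that it *passes* $\Gamma_m$ when it first visits a thickened layer preceding $\Gamma_m$. A $j$-flat that meets a cube meets one of its $b$-dimensional faces, at a vertex of the section. By Lemma 3, the chain therefore cannot enter $B(0,g^{-m})$ without passing $\Gamma_m$.

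If $\Gamma_m$ is the first frame not yet passed, then passing $k$ frames in one step requires the flat to meet $B(0,Cg^{-m-k})$. By (2), this has probability at most $Cg^{-kb}$. The mean number of frames passed per step is thus at most $Cg^{-b}$. All $N$ frames must be passed to reach $\tilde S_0$, so $t_j(D)\ge Ng^b/C$.

Taking $g$ of order $(T/C)^{1/a}$ and $N$ of order $T/(C\log T)$ gives the lower bound of Theorem 2.

## PROOF OF THE UPPER BOUNDS

Let $D$ be any domain with $t_i(D)\le T$, where $T$ is large. For a $k$-flat $L$, write $p[L]=\operatorname{vol}_k(D\cap L)/|D|$.

**Common estimates.** On $L^2(p)$, the operator $P_k$ is the average over $V$ of the conditional expectations given the component in $V^\perp$. These orthogonal projections decrease as $V$ grows, so $0\le P_j\le P_i$. The operator $P_i^T$ at least halves the oscillation of a bounded function. By the spectral theorem, both $P_i$ and $P_j$ then have norm at most $2^{-1/T}$ on functions of zero mean. For a probability measure $\mu\le Mp$, the Cauchy–Schwarz inequality gives

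$$|\mu P_j^n(A)-p(A)|\le2^{-n/T}\sqrt{Mp(A)}. \tag{10}$$

After a similarity, we may assume that $B(0,1)$ has the smallest radius among balls of probability at least $1/2$. For the $i$-chain from any start, and for any $z$,

$$P\{|X_T|\le1\}\ge1/4,\qquad P\{|X_T-z|>1/2\}\ge1/4. \tag{11}$$

A new point cannot be closer to $z$ than the flat on which it is drawn. Therefore

$$|X_n-z|\ge\sigma_1\cdots\sigma_n|X_0-z|, \tag{12}$$

with independent copies of $\sigma$. Taking $z=0$ and using (11) and Chebyshev's inequality, we obtain

$$D\subset B(0,R_0),\qquad R_0=e^{\kappa T+C\sqrt T}. \tag{13}$$

Put $s=b+1/2$. Since $s<a$, the moment $E\sigma^{-s}$ is finite. By reversibility, (12) and Markov's inequality,

$$\int_{B(x,u)}p(dz)\,P_i^n(z,dy)=P_i^n(y,B(x,u))\,p(dy)\le e^{CT}\Big(\frac u{|y-x|}\Big)^sp(dy) \tag{14}$$

for $n\le T$. Take $n=T$, integrate over $|y-x|>1/2$, and use (11). This gives

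$$p(B(x,u))\le e^{CT}u^s. \tag{15}$$

**Lemma 5.** *Let $x\in D$, $R,\lambda>0$ and $q\ge e^{-CT}$. Suppose that*

$$P\{R^bp[L^j_x]\ge\lambda\}\ge q,\qquad p(B(x,u))\le e^{CT}\lambda(u/R)^s\quad(u\le R/2).$$

*Then $P_j(x,\cdot)\ge\frac q2\mu_x$ for a probability measure $\mu_x\le e^{CT}p/\lambda$, with a larger constant $C$.*

*Proof.* Consider the part of $P_j(x,\cdot)$ that comes from flats with $R^bp[L]\ge\lambda$. It has mass at least $q$. By (1), its density with respect to $p$ is at most $\gamma_j\lambda^{-1}(R/|x-y|)^b$. Summing over dyadic shells shows that its mass in $B(x,u)$ is at most $e^{CT}(u/R)^{1/2}$. This is below $q/2$ for $u=Re^{-C'T}$, with $C'$ a large constant. Remove that ball and normalize. ∎

**The case $j=i+1$.** Run the $i$-chain from $p$. By (11), with probability at least $1/8$ we have $|X_0|\le1$ and $|X_T-X_0|>1/2$. Some jump is then longer than $1/(2T)$, and the first such jump starts in $B(0,2)$. By stationarity,

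$$P\{|X_0|\le2,\ |X_1-X_0|>1/(2T)\}\ge1/(8T).$$

The flat $L$ used in the first step has law $p[L]\,dL$, and (1) gives

$$E\big(p[L]\,1_{\{|X_1-X_0|>1/(2T)\}}\big)\le\gamma_i(2T)^a.$$

Let $\mathcal G$ be the set of $i$-flats that meet $B(0,2)$ and satisfy $p[L]\le16T\gamma_i(2T)^a$. Markov's inequality yields $\int_{\mathcal G}p[L]\,dL\ge1/(16T)$.

Fix $x\in D$. We now group the $i$-flats by the $j$-flat they span with $x$, as in the invariator principle (Cruz-Orive, 2005). Let $V$ be a uniform $i$-subspace and $\theta$ a uniform unit vector of $V^\perp$. Put $L_\tau=x+V+\tau\theta$ and

$$g=\frac{a\omega_a}2\int_{\mathbb R}|\tau|^b\,p[L_\tau]\,1_{\mathcal G}(L_\tau)\,d\tau .$$

Since $a-1=b$, polar coordinates in $V^\perp$ give $Eg=\int_{\mathcal G}p[L]\,dL\ge1/(16T)$. The values of $\tau$ that contribute lie in an interval of length 4, and satisfy $|\tau|\le3R_0$. With $H=x+V+\mathbb R\theta$, which is distributed as $L^j_x$, we therefore have

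$$g\le CT^{a+1}R_0^b,\qquad g\le CR_0^b\,p[H].$$

By the first bound, $g\ge1/(32T)$ with probability at least $q=(CT^{a+2}R_0^b)^{-1}$. By the second, $p[H]\ge e^{-CT}$ on this event.

Lemma 5, with $R=1$ and (15), now gives $P_j(x,\cdot)\ge\frac q2\mu_x$ with $\mu_x\le e^{CT}p$, for every $x\in D$. We can thus run the $j$-chain with independent coins, drawing from $\mu_x$ on a head, which has probability $q/2$. A head occurs within $\lceil6/q\rceil$ steps with probability at least $7/8$. By (10), the conditional law is within $1/8$ of $p$ from $CT^2$ steps later onwards. Hence

$$t_j(D)\le\lceil6/q\rceil+CT^2\le\exp(b\kappa T+C\sqrt T),$$

which completes the proof of Theorem 1.

**The case $j\ge i+2$.** Now $b<a-1$, and the shortcuts of the $i$-chain can no longer be hidden. This follows from the energy method for projections (Mattila, 1995).

**Lemma 6.** *Run the $i$-chain for $T$ steps from any initial law. Suppose that, on an event of probability at least $1/8$, we select a jump longer than $R/(8T)$ that ends in $B(x,10R)$. Let $\varphi$ be the law of its endpoint, restricted to this event. If $\varphi\le Mp$, then*

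$$P\{R^bp[L^j_x]\ge1/(CM)\}\ge q,\qquad\text{where }q=1/(CT^{b+2}).$$

*Proof.* Applying (2) at each of the $T$ steps gives

$$\varphi(B(z,u))\le CT^{a+1}(u/R)^a$$

for $u\le R/(16T)$, and this bound is trivial for larger $u$. Identify $\varphi$ with its density, and put

$$g=\gamma_j^{-1}\int_{L^j_x}|y-x|^b\varphi(y)\,dy .$$

Then $g\le CMR^bp[L^j_x]$, and $Eg\ge1/8$ by (1).

The two-point Blaschke–Petkantschin formula (Jensen, 1998) is the analogue of (1) for pairs $(y,z)$ in $L^j_x$. Its weight is a constant times the area of the parallelogram spanned by $y-x$ and $z-x$, raised to the power $-b$. Thus

$$Eg^2=C\iint\big(\sin\angle(y-x,z-x)\big)^{-b}\,\varphi(dy)\,\varphi(dz).$$

For fixed $y$, the points $z\in B(x,10R)$ at which the sine is at most $\theta$ are covered by $C/\theta$ balls of radius $CR\theta$. Their $\varphi$-mass is at most $\min(1,CT^{a+1}\theta^{a-1})$. Since $b<a-1$, integration gives

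$$Eg^2\le CT^{(a+1)b/(a-1)}\le CT^{b+2}.$$

The Paley–Zygmund inequality gives $P\{g\ge1/16\}\ge q$. ∎

Put $J_x=\{y:|y|\ge|x|/2\}$ if $|x|\ge8$, and $J_x=\mathbb R^d$ otherwise. We claim that, for every $x\in D$, there is a probability measure $\mu_x$ with

$$P_j(x,\cdot)\ge\tfrac q2\,\mu_x,\qquad \mu_x\le e^{CT}p/p(J_x). \tag{16}$$

If $|x|<8$, take $R=1$ and start the $i$-chain from $p$. By (11) and time reversal, with probability at least $1/8$ we have $|X_T|\le1$ and $|X_T-X_0|>1/2$. The last jump longer than $1/(8T)$ then ends in $B(0,2)$. Lemma 6 applies with $M=T$, and (16) follows from (15) and Lemma 5.

If $R=|x|\ge8$, let $\lambda$ be the largest number such that $P\{R^bp[L^j_x]\ge\lambda\}\ge q$. Start the $i$-chain from $p$ conditioned on a set $A\subset J_x$. With probability at least $1/4$ it ends in $B(0,1)$. It has then made a jump longer than $R/(8T)$, and the last such jump ends in $B(0,R/4)$. We apply Lemma 6 with two choices of $A$:

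i) For $A=J_x$, we may take $M=T/p(J_x)$. Hence $\lambda\ge p(J_x)/(CT)$.

ii) For $A=B(x,u)$ with $u\le R/2$, (14) allows $M=e^{CT}(u/R)^s/p(A)$. Hence $p(B(x,u))\le e^{CT}\lambda(u/R)^s$.

Lemma 5 again gives (16).

Call $x$ *final* if $p(J_x)\ge e^{-T}$. By (10) and (16), there is $n_0\le CT^2$ with the following property for all $n\ge n_0$. If $x$ is final, then $\mu_xP_j^n$ is within $e^{-T/2}$ of $p$. If it is not, then $\mu_xP_j^n(J_x)\le2e^{-T}$.

Run the $j$-chain with coins as before, and divide time into rounds. A round consists of waiting for a head and then making $n_0$ more steps. Let $x_k$ be the point from which the awaited head of round $k$ is tossed. A waiting time exceeds $\lceil T/q\rceil$ with probability at most $e^{-T/2}$. So if $x_k$ is not final, a union bound gives $|x_{k+1}|<|x_k|/2$, except with conditional probability

$$e^{-T/2}+2\lceil T/q\rceil e^{-T}.$$

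All points of norm less than 8 are final. By (13), one of the first $m=\lceil CT\rceil$ points $x_k$ is therefore final, except with probability $1/16$.

These $m$ rounds have mean total length $m(n_0+2/q)$. By Markov's inequality, they are over by time $\lceil16m(n_0+2/q)\rceil$, except with probability $1/16$. The law at that time is within $1/8+e^{-T/2}\le1/4$ of $p$. Thus $t_j(D)\le CT^{b+3}$, which completes the proof of Theorem 2.

## DISCUSSION

The closest earlier results concern finite chains. Peres and Winkler (2013) proved that extra updates cannot delay a monotone spin system started from an extreme configuration. Holroyd (2011) gave counterexamples for other systems. Ding and Peres (2013) and Hermon and Peres (2018) showed that bounded changes of edge weights can change the order of a mixing time on graphs of bounded degree. In the latter paper the mixing time is squared, which is optimal in that setting.

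The idea of shortcuts that one chain takes and another misses comes from these last two works. Here the transitions cannot be prescribed, because both chains are determined by one set and nothing blocks a flat. This restriction is the source of the upper bounds. Together, the two theorems show that shortcuts can be hidden well enough to give a superpolynomial loss exactly when $j=i+1$.

Inequality (13) also shows that a domain with finite mixing time is bounded. No bound that is uniform in the starting point and tends to zero, such as Lantuéjoul's, can therefore hold on an unbounded domain.

The exponents in Theorem 2 do not match, and we have not determined the true one. The constants depend on $d$. The examples also rely on extremely thin parts, from which the slow chain is started. They say nothing about convex bodies, for which strong bounds with lines are known (Lovász, 1999; Kook and Vempala, 2026).
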